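# Optimal Truncated Noise under Composition Is Almost a Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which additive noise answers $n$ queries most accurately under $(\varepsilon,\delta)$-differential privacy and a hard bound on the error? Sommer, Abfalterer, Zingg and Mohammadi search for it by gradient descent, and later work optimizes Rényi surrogates. Neither approach bounds the distance to the optimum. We ask whether the problem becomes convex in other coordinates.

In the density it is far from convex: mixing two private noises can raise $\delta$ to order $\sqrt\delta$. We instead describe noise by the slope of its log-density as a function of its tail probability. This gives a convex program, solvable in polynomial time, that nearly matches all independent noises for every $n$. For $\varepsilon=0.3$ and $\delta\le10^{-4}$, noise of variance $V$ is matched by a point of the program with the same range, privacy $(\varepsilon,1.18\,\delta)$ and variance at most $(1+0.012/n)(V+1/6)$. The program is exact in the high-privacy limit.

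We also solve the program asymptotically for the narrowest noise. For $n=o(\ln(1/\delta))$, the optimal range is $(1+o(1))\,c_n\ln(1/\delta)/\varepsilon$ with $c_n=\inf_{a>1}(a+n-1)\ln a/(a-1)$.

## 1 Introduction

Truncated additive noise gives an error bound that always holds. In exchange, some outputs reveal the input with certainty. When many queries are answered, the designer must balance these distinguishing events against the accumulated finite privacy loss and against accuracy.

Sommer et al. [1] proposed to learn this balance by gradient descent. They argue informally that their objective is convex in the "steepness" of the noise, and they note that they cannot estimate how far their output is from the optimum. Gilani et al. [2] regard the problem as non-convex and replace it by a Rényi surrogate. We ask the question that lies between these two views: *is there a notion of steepness in which noise design under composition is convex?*

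Up to a small explicit gap, there is. Steepness has to be measured on the logarithmic scale, and it has to be indexed by tail probability instead of position.

**Summary of contribution.**

- We give a **convex program** for truncated noise under $n$-fold composition and prove that no independent noise does much better.
- We solve it in **polynomial time**. To our knowledge, this is the first efficient method that is provably this close to optimal for every number of compositions.
- We determine the **narrowest private noise** for small $\delta$, including the leading constant.

**The contribution in detail.**

1. The private densities cannot be approximated by a convex set, even if $\delta$ may change by any constant factor (Proposition 3).
2. In our coordinates, the range, the utility-loss and an upper bound on $\delta$ are all convex (Theorem 5).
3. Arbitrary independent noises can be converted into one point of the program (Theorem 6). They may be discrete, asymmetric, non-monotone and different for each query. This is the main technical step.
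4. The program can be solved to accuracy $1+\eta$ in time polynomial in $n$, $\ln(1/\delta)$ and $1/\eta$ (Theorem 7 and Corollary 8).
5. As $\delta\to0$, the optimal range for $n$ queries is $c_n$ times the range for one query, where $c_2=2$, $c_3\approx2.75$ and $c_{128}\approx7.75$ (Theorem 10).

## 2 Background

This section fixes the privacy notions and the measures of accuracy.

### 2.1 Differential Privacy

For distributions $P,Q$ and $\varepsilon\in\mathbb R$, let
$$\delta_\varepsilon(P,Q)=\sup_E\,\big(P(E)-e^\varepsilon Q(E)\big).$$
We apply the same notation to random variables. A mechanism is $(\varepsilon,\delta)$-approximately differentially private (ADP) if $\delta_\varepsilon\le\delta$ for its outputs on any two neighboring inputs. Unless stated otherwise, $\varepsilon>0$ and $0<\delta<1$.

Let $S=\ln(dP/dQ)$ be the privacy loss. Outputs with $S=\infty$ are the *distinguishing events*, and
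$$\delta_\varepsilon(P,Q)=P(S=\infty)+\int_{S<\infty}(1-e^{\varepsilon-S})_+\,dP. \tag{1}$$

### 2.2 Additive Noise and Composition

All queries are real-valued and have sensitivity $1$. A *noise* is an arbitrary real random variable.

**Definition 1 (Privacy under composition).** Let $N=(N_1,\dots,N_n)$ have independent coordinates.

- $N$ is *$(\varepsilon,\delta)$-ADP* if adding $N_i$ to the $i$-th of $n$ adaptively chosen queries is $(\varepsilon,\delta)$-ADP.
- $N$ is *$(\varepsilon,\delta)$-ADP for unit shifts* if $\delta_\varepsilon(N+v,N)\le\delta$ for all $v\in\{-1,1\}^n$.

A single noise is $(\varepsilon,\delta)$-ADP *under $n$ compositions* if $n$ independent copies of it are $(\varepsilon,\delta)$-ADP.

The first notion implies the second. Our constructions satisfy the first, and our lower bounds assume only the second. The lower bounds therefore also cover noise tailored to counting queries, such as the "pointy towers" of [1].

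**Fact 2 (Dominating pairs [3]).** Suppose that in each of $n$ adaptive rounds, for every history and all neighboring inputs, the output laws $P',Q'$ satisfy $\delta_\gamma(P',Q')\le\delta_\gamma(P,Q)$ for all $\gamma\in\mathbb R$. Then the composition is $(\varepsilon,\delta_\varepsilon(P^{\otimes n},Q^{\otimes n}))$-ADP.

### 2.3 Utility and Range

The *range* of a noise $N$ is $\|N\|_\infty$. Its *utility-loss* is $\mathbb E\,u(|N|)$ for a convex nondecreasing cost $u:[0,\infty)\to[0,\infty)$. The main examples are $U_k(N)=\mathbb E|N|^k$ for $k\in\{1,2\}$, as in [1].

## 3 Approach & Theoretic Results

We first show that densities are unsuitable coordinates. We then introduce the new noise model, bound its privacy, compare it with arbitrary noise, and optimize it. The proofs are in the appendix.

### 3.1 Non-Convexity in the Density

**Proposition 3.** For every $\varepsilon>0$ there is $c>0$ such that the following holds for all small $\delta$. There are two truncated, symmetric, log-concave densities that are $(\varepsilon,\delta)$-ADP under two compositions, while their average is not $(\varepsilon,c\sqrt\delta)$-ADP under two compositions.

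### 3.2 Noise Model

Throughout, $T,T_1,T_2,\dots$ are uniform on $(0,1)$ and $\sigma,\sigma_1,\sigma_2,\dots$ are uniform signs, all independent.

**Definition 4 (Profile).** A *profile* is a pair $\theta=(\beta,s)$ of a number $\beta\ge0$ and an integrable function $s:(0,1)\to[0,\infty)$ such that
$$H(t)=\beta+\int_0^t s(v)\,dv$$
is positive for $t>0$. Its noise is
$$X_\theta=\sigma\,x_\theta(T),\qquad x_\theta(t)=\int_t^1\frac{dv}{H(v)}.$$

The point $x_\theta(t)$ has tail probability $\Pr[|X_\theta|>x_\theta(t)]=t$. Differentiating shows that the density $f$ of $X_\theta$ satisfies
$$f(x_\theta(t))=H(t)/2,\qquad -(\ln f)'(x_\theta(t))=s(t)\quad\text{a.e.} \tag{2}$$
Thus $s(t)$ is the steepness at tail probability $t$, and $\beta/2$ is the height at which the density is cut off. The range is $x_\theta(0)$, which is finite when $\beta>0$.

The density is always symmetric and nonincreasing in $|x|$. It is log-concave when $s$ is nonincreasing. For example, a constant $s$ with $\beta>0$ gives truncated Laplace noise.

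### 3.3 Privacy Bound

For a fixed number $n$ of compositions, define
$$\Lambda_\varepsilon(\theta)=\frac{n\beta}{2}+\mathbb E\,(W-\varepsilon)_+,\qquad W=\sum_{i=1}^n\sigma_i\,s(T_i). \tag{3}$$
The two terms correspond to the two terms of (1).

**Theorem 5 (Convexity and privacy).**

1. The profiles form a convex set. The bound $\Lambda_\varepsilon(\theta)$, the range of $X_\theta$ and every utility-loss of $X_\theta$ are convex functions of $\theta$.
2. For $c>0$, we have $X_{\theta/c}=cX_\theta$ and $\Lambda_\varepsilon(\theta/c)=\Lambda_{c\varepsilon}(\theta)/c$. For $c\ge1$, the latter is at most $\Lambda_\varepsilon(\theta)/c$.
3. $X_\theta$ is $\big(\varepsilon,\frac{e^\varepsilon-1}{\varepsilon}\Lambda_\varepsilon(\theta)\big)$-ADP under $n$ compositions.

Consequently
$$\text{minimize }\ \mathbb E\,u(|X_\theta|)\quad\text{subject to}\quad \Lambda_\varepsilon(\theta)\le b,\quad x_\theta(0)\le r \tag{CP}$$
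is a convex program. For $b=\delta\varepsilon/(e^\varepsilon-1)$, each of its feasible points is $(\varepsilon,\delta)$-ADP under $n$ compositions.

### 3.4 Optimality Bound

Profiles describe only special noises, and (3) is only an upper bound. The next theorem shows that both restrictions are cheap. Put
$$\kappa=\frac{\cosh(\varepsilon/2)}{1-\delta},\qquad \rho=\frac{e^\varepsilon-1}{\varepsilon}\,\kappa,$$
and let $\Delta$ be an independent variable with the triangular density $(1-|x|)_+$.

**Theorem 6 (Profiles are nearly optimal).** Let $(N_1,\dots,N_n)$ be $(\varepsilon,\delta)$-ADP for unit shifts. Then there is a profile $\theta$ with nonincreasing $s$ such that
$$\Lambda_\varepsilon(\theta)\le\kappa\delta,\qquad \|X_\theta\|_\infty\le\max_i\|N_i\|_\infty,$$
and, for all costs $u$ simultaneously,
$$\mathbb E\,u(|X_\theta|)\le\Big(1+\frac{\kappa-1}{n}\Big)\max_i\mathbb E\,u(|N_i+\Delta|).$$
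In particular, $X_\theta$ is $(\varepsilon,\rho\delta)$-ADP under $n$ compositions.

Neither $\varepsilon$ nor the range increases, and $\rho$ does not depend on $n$. For the standard losses, $U_k(N+\Delta)\le U_k(N)+d_k$ with $d_1=1/3$ and $d_2=1/6$.

The proof interpolates each noise geometrically between points at distance one. This turns its privacy loss into the steepness of a continuous curve. The interpolation also changes the underlying measure, and two correlation inequalities show that the change is favorable under composition.

### 3.5 Optimal Noise in Polynomial Time

**Theorem 7 (Solving the program).** There is a deterministic algorithm with the following properties. Its input consists of $n$, $k\in\{1,2\}$ and positive rationals $\varepsilon,b,A,r,\eta$ with $b\le\varepsilon$ and $\eta\le1$, where $r=\infty$ is allowed. It runs in time polynomial in $n$, $1/\eta$ and the input length, and it does one of two things:

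- it returns a profile with $\beta>0$, a step function $s$, $\Lambda_\varepsilon(\theta)\le b$, $\|X_\theta\|_k\le(1+\eta)A$ and range at most $(1+\eta)r$; or
- it correctly reports that no profile has $\Lambda_\varepsilon(\theta)\le b$, $\|X_\theta\|_k\le A$ and range at most $r$.

**Corollary 8.** Let $\kappa\delta\le\varepsilon$, and let targets $U$ and $r$ be given. Suppose some $n$ independent noises, each with $U_k\le U$ and range at most $r$, are $(\varepsilon,\delta)$-ADP for unit shifts. Then one can find in polynomial time a truncated, piecewise exponential noise $X$ that is $(\varepsilon,\rho\delta)$-ADP under $n$ compositions and satisfies
$$\|X\|_\infty\le(1+\eta)r,\qquad U_k(X)\le(1+\eta)\Big(1+\frac{\kappa-1}{n}\Big)(U+d_k).$$
The stretched noise $\rho X$ is $(\varepsilon,\delta)$-ADP under $n$ compositions.

If the algorithm finds no noise, it has proved that no independent noise meets the targets. This supplies the lower bounds that were missing in [1].

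The gap vanishes in the high-privacy limit.

**Corollary 9.** Let $\mathrm{OPT}(\varepsilon,\delta)$ be the infimum of $\max_i\|N_i\|_k$ over all $(\varepsilon,\delta)$-ADP tuples of $n$ independent noises. For fixed $n$, $k$ and $b>0$,
$$\lim_{\varepsilon\to0}\ \varepsilon\cdot\mathrm{OPT}(\varepsilon,b\varepsilon)=\inf\{\|X_\theta\|_k:\Lambda_1(\theta)\le b\}.$$

## 4 Evaluation

Our evaluation is analytic. We test (CP) on a single query, quantify its gap, and then use it to find the optimal range.

### 4.1 Recovering the Truncated Laplace Mechanism

Let $n=1$. The constraint $\Lambda_\varepsilon(\theta)\le b$ reads $\beta+\int_0^1(s-\varepsilon)_+\le2b$. It implies
$$H(t)\le2b+\varepsilon t, \tag{4}$$
with equality for $\beta=2b$ and $s\equiv\varepsilon$. This profile therefore minimizes every quantile $x_\theta(t)$ at once.

For $b=\delta\varepsilon/(e^\varepsilon-1)$, it is Laplace noise of scale $1/\varepsilon$, truncated at $\frac1\varepsilon\ln\big(1+\frac{e^\varepsilon-1}{2\delta}\big)$. This is exactly the mechanism of Geng et al. [4].

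### 4.2 Size of the Gap

The factor $\rho$ is close to the best that Theorems 5 and 6 could give. Take $n=1$ and integer noise with $\Pr[N=j]\propto e^{-\varepsilon|j|}$ for $|j|\le r$. It is $(\varepsilon,\delta)$-ADP for unit shifts with $\delta\sim\tanh(\varepsilon/2)\,e^{-\varepsilon r}$ as the integer $r$ grows.

By (4), every profile of range at most $r$ has $\Lambda_\varepsilon\ge\varepsilon/(2(e^{\varepsilon r}-1))$. The guarantee of Theorem 5 is then asymptotically at least $\frac{1+e^\varepsilon}2\,\delta$. For $\delta\to0$ the numbers are as follows.

| $\varepsilon$ | 0.1 | 0.3 | 1 | 2 |
|---|---|---|---|---|
| our factor $\rho$ | 1.053 | 1.179 | 1.938 | 4.93 |
| lower limit $(1+e^\varepsilon)/2$ | 1.053 | 1.175 | 1.859 | 4.19 |
| $\kappa-1$ | 0.0013 | 0.011 | 0.128 | 0.543 |

### 4.3 The Narrowest Truncated Noise

Let $r_n(\varepsilon,\delta)$ be the infimum of $\max_i\|N_i\|_\infty$ over all $(\varepsilon,\delta)$-ADP tuples of $n$ independent noises. Its leading term does not depend on constant factors in $\delta$, so (CP) determines that term exactly.

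**Theorem 10 (Optimal range).** Fix $\varepsilon>0$. Let $\delta\to0$ and $2\le n=o(\ln(1/\delta))$. Then
$$r_n(\varepsilon,\delta)=(1+o(1))\,c_n\,\frac{\ln(1/\delta)}{\varepsilon},\qquad c_n=\inf_{a>1}\frac{(a+n-1)\ln a}{a-1}.$$
The bound is attained by i.i.d. noise whose steepness $s(t)$ is an affine function of $\ln(1/t)$.

Elementary calculus gives $c_2=2$, $c_n<n$ for $n\ge3$, and $c_n=\ln n+\ln\ln n+1+o(1)$ for large $n$.

For comparison, truncated Laplace noise with an evenly split budget has the constant $n$. It is therefore asymptotically optimal for two queries and for no larger number. Gaussian noise with the usual standard deviation $\sqrt{2n\ln(1/\delta)}/\varepsilon$, cut off at $\sqrt{2\ln(1/\delta)}$ standard deviations, has the constant $2\sqrt n$.

| $n$ | 2 | 3 | 8 | 128 |
|---|---|---|---|---|
| optimum $c_n$ | 2 | 2.75 | 4.25 | 7.75 |
| truncated Gaussian | 2.83 | 3.46 | 5.66 | 22.6 |
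| truncated Laplace | 2 | 3 | 8 | 128 |

## 5 Discussion

**Why tail probabilities.** If steepness is indexed by position, changing it also changes how often each steepness occurs. Composition multiplies these probabilities, which destroys convexity. In a profile the probabilities are fixed and only the values move, so the sum $W$ is linear in the parameters.

**Monotonicity and symmetry.** Sommer et al. restrict their search to one symmetric monotone noise for all queries. Theorem 6 bounds the cost of this restriction for every $n$. It shows that even log-concave noise suffices, up to the stated gap.

**Limitations.** For fixed $\varepsilon$ we do not obtain an approximation scheme: the factor $\rho$ and the small loss in utility remain. The guarantee weakens for large $\varepsilon$. Whether the gap can be closed in polynomial time is open. Our results do not cover sub-sampling or noise that is correlated across queries, and we have not implemented the algorithm.

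## 6 Related Work

**Composition.** Numerical accountants [5, 3] evaluate the privacy of a given noise. Murtagh and Vadhan [6] study the complexity of composing given privacy guarantees. Our separation step uses a convolution on a grid, as these accountants do. Approximating the privacy loss by the derivative of the log-density is a familiar asymptotic device, used for example by Dong et al. [7]. The proof of Theorem 5(3) is an infinitesimal form of the standard group-privacy argument.

**Optimal noise and truncation.** For one query, Geng et al. [4] analyze truncated Laplace noise, and Selvi et al. [8] compute converging upper and lower bounds by linear programming. Alghamdi et al. [9, 10] treat the limit of infinitely many compositions through the KL divergence and Fisher information.

For finite $n$, the closest works are [1] and [2]. They produce private noise, but no lower bound on the optimum. Harrison and Manurangsi [11] optimize bounded noise for an approximate Rényi divergence.

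Dagan and Kur [12] construct bounded i.i.d. noise of optimal order when $n$ is much larger than $\ln(1/\delta)$. Theorem 10 treats the opposite regime. Their lower bound assumes a unimodal density, which they believe to be unnecessary. By Theorem 6, assuming unimodality costs at most the factor $\rho$ in $\delta$.

**Quantile coordinates.** Up to scaling, $H$ is Parzen's density-quantile function [13]. Obtaining convexity by interpolating quantiles is the idea behind McCann's displacement convexity [14]. Building the most concentrated noise from a given privacy curve is the idea behind canonical noise distributions [15, 16], and Step 2 of Appendix A is an infinitesimal version of it. The lower bound in Theorem 10 uses a theorem of Wang and Wang [17].

## 7 Conclusion

Noise design under composition is far from convex in the density. When noise is described by its steepness at each tail probability, the problem is convex up to an explicit gap that does not grow with the number of queries. This gives a polynomial-time method with a guarantee against all independent noise, and it gives the exact leading constant of the optimal range for small $\delta$. A natural next step is to find such coordinates for sub-sampled mechanisms.

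## References

[1] D. M. Sommer, L. Abfalterer, S. Zingg, E. Mohammadi. Learning numeric optimal differentially private truncated additive mechanisms. arXiv:2107.12957, 2021.

[2] A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar. Optimizing noise distributions for differential privacy. ICML 2025.

[3] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS 2022.

[4] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[5] S. Meiser, E. Mohammadi. Tight on budget? Tight bounds for r-fold approximate differential privacy. CCS 2018.

[6] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC 2016.

[7] J. Dong, W. J. Su, L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721, 2021.

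[8] A. Selvi, H. Liu, W. Wiesemann. Differential privacy via distributionally robust optimization. arXiv:2304.12681, 2023.

[9] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, F. Wei. Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime. arXiv:2207.00420, 2022.

[10] W. Alghamdi et al. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. ISIT 2023.

[11] C. Harrison, P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.

[12] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817, 2020.

[13] E. Parzen. Nonparametric statistical data modeling. J. Amer. Statist. Assoc. 74, 1979.

[14] R. J. McCann. A convexity principle for interacting gases. Adv. Math. 128, 1997.

[15] J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. Ann. Statist. 51, 2023.

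[16] J. Awan, A. Ramasethu. Optimizing noise for f-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343, 2023.

[17] B. Wang, R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. J. Multivariate Anal. 102, 2011.

[18] M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

## A Optimality Bound (Full Proof)

**Proof of Theorem 6.** Multiply each $N_i$ by an independent uniform sign. This changes neither its range nor the law of $|N_i+\Delta|$. Conditioned on the signs, a shift by $\pm(1,\dots,1)$ becomes a shift of the original tuple by a vector in $\{-1,1\}^n$. Since $\delta_\varepsilon$ is jointly convex, we may assume that every $N_i$ is symmetric and that
$$\delta_\varepsilon(P,Q)\le\delta,\qquad\delta_\varepsilon(Q,P)\le\delta,$$
where $P$ is the law of $(N_i)_i$ and $Q$ is the law of $(N_i-1)_i$.

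**Step 1: geometric interpolation.** Fix one coordinate and omit its index. Let $\lambda=\sum_{j\in\mathbb Z}\operatorname{law}(N+j)$. This measure is locally finite and invariant under reflection and integer shifts. Its restriction $\nu$ to $[0,1)$ is the law of $N\bmod1$. Let $p$ be an even density of $N$ with respect to $\lambda$ that vanishes for $|z|>\|N\|_\infty$. Define
$$L(z)=\ln\frac{p(z)}{p(z+1)},\qquad \omega=\int_{p(z+1)=0}p(z)\,\lambda(dz),\qquad \Gamma(dz)=\sqrt{p(z)p(z+1)}\,\lambda(dz).$$

On pairs $(z,\tau)\in\mathbb R\times(0,1)$, consider the measure
$$p(z)^{1-\tau}p(z+1)^\tau\,\lambda(dz)\,d\tau, \tag{5}$$
and let $Z$ be its total mass. Its $z$-marginal is $\operatorname{shc}(L/2)\,\Gamma$, where
$$\operatorname{shc}(y)=\frac{\sinh y}{y}=\int_0^1\cosh(\tau y)\,d\tau\ \ge1.$$
The map $(z,\tau)\mapsto(-z-1,1-\tau)$ preserves (5) and $\Gamma$, and it changes the signs of $L$ and of $z+\tau$.

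The density in (5) vanishes unless $p(z)p(z+1)>0$. By the AM–GM inequality, it is at most $(1-\tau)p(z)+\tau p(z+1)$. Together with the symmetry, this gives
$$\Gamma(\mathbb R)\le Z\le1-\omega. \tag{6}$$

For all $y,y'\ge0$,
$$\min(y,e^\varepsilon y')+\min(y',e^\varepsilon y)\le2\cosh(\varepsilon/2)\sqrt{yy'}.$$
To check this, assume $y\ge y'$ and treat $y\le e^\varepsilon y'$ and $y>e^\varepsilon y'$ separately. Apply the inequality to the densities of $P$ and $Q$ and integrate. Each term on the left integrates to at least $1-\delta$. Hence
$$\prod_iZ_i\ \ge\ \prod_i\Gamma_i(\mathbb R)\ \ge\ 1/\kappa. \tag{7}$$
In particular, every $Z_i$ is positive.

Now draw $(z,\tau)$ from (5), normalized by $Z$. Put $Y=z+\tau$ and $L=L(z)$. Then $L$ is finite, and $(Y,L)$ has the same law as $(-Y,-L)$.

Since $Y$ lies between two points where $p>0$, we have $\|Y\|_\infty\le\|N\|_\infty$. The image of $\big((1-\tau)p(z)+\tau p(z+1)\big)\lambda(dz)\,d\tau$ under $z+\tau$ is the law of $N+\Delta$. Therefore
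$$\mathbb E\,u(|Y|)\le Z^{-1}\,\mathbb E\,u(|N+\Delta|). \tag{8}$$

**Step 2: sorting the steepness.** Let $s$ be the nonincreasing function for which $s(T)$ has the law of $|L|$. It is integrable, because
$$Z\,\mathbb E|L|\le\int|p(z)-p(z+1)|\,\lambda(dz)\le2.$$
Put $\beta=2\omega/Z$ and $\theta=(\beta,s)$. We show that $\theta$ is a profile and that $|X_\theta|$ is stochastically at most $|Y|$.

For $y\in[0,1)$, $j\in\mathbb Z$ and $0<\tau<1$, let
$$f_y(y+j+\tau)=p(y+j)^{1-\tau}p(y+j+1)^\tau.$$
Then $Y$ has the Lebesgue density $f=Z^{-1}\int f_y\,\nu(dy)$. For $\nu$-almost every $y$, the function $f_y$ has three properties:

- It tends to $0$ at infinity.
- Between consecutive points $z$ and $z+1$ of $y+\mathbb Z$, it either vanishes or satisfies $f_y'=-L(z)f_y$.
- It jumps downward only at points $z\in y+\mathbb Z$ with $p(z+1)=0$, and then by at most $p(z)$.

The value $f_y(x)$ is at most the total decrease of $f_y$ to the right of $x$. Integrating this bound over $y$ gives, for almost every $x$,
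$$f(x)\le\omega/Z+\mathbb E\big[|L|\,\mathbf 1\{Y>x\}\big].$$

Let $\bar F(x)=\Pr[|Y|>x]$. The integral of $|L|$ over an event of probability $t$ is at most $\int_0^ts$. By symmetry, for almost every $x>0$,
$$-\bar F'(x)=2f(x)\le\beta+\mathbb E\big[|L|\,\mathbf 1\{|Y|>x\}\big]\le H(\bar F(x)).$$
So $H$ is not identically zero. Being concave and nonnegative, it is positive on $(0,1]$, and $\theta$ is a profile.

Dividing by $H(\bar F(x))$ and integrating from $0$ gives $x_\theta(\bar F(x))\le x$ whenever $\bar F(x)>0$. The variable $\bar F(|Y|)$ is uniform. Hence $x_\theta(\bar F(|Y|))$ has the law of $|X_\theta|$, and it is at most $|Y|$ almost surely.

**Step 3: composition.** Perform Steps 1 and 2 independently for each coordinate, obtaining $\theta_1,\dots,\theta_n$. Extend (3) to tuples by
$$\Lambda_\varepsilon(\theta_1,\dots,\theta_n)=\sum_i\frac{\beta_i}2+\mathbb E\Big(\sum_i\sigma_is_i(T_i)-\varepsilon\Big)_+.$$
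Since $L_i$ is symmetric, it has the law of $\sigma_is_i(T_i)$. With $S=\sum_iL_i$ and $\Gamma=\bigotimes_i\Gamma_i$, we obtain
$$\Big(\prod_iZ_i\Big)\Lambda_\varepsilon(\theta_1,\dots,\theta_n)=\sum_i\omega_i\prod_{j\ne i}Z_j+\int(S-\varepsilon)_+\prod_i\operatorname{shc}(L_i/2)\,d\Gamma. \tag{9}$$

By (6), the first term is at most
$$\sum_i\omega_i\prod_{j\ne i}(1-\omega_j)\le1-\prod_i(1-\omega_i)=P(S=\infty).$$

For the second term, normalize $\Gamma$ and condition on the numbers $a_i=|L_i|/2$. The signs of the $L_i$ are then independent and uniform, so $S/2$ is distributed as $V=\sum_i\sigma_ia_i$. We use Chebyshev's association inequality twice. It states that nondecreasing functions of one real random variable are nonnegatively correlated.

First, each $\cosh(\tau a_i)$ is positive and nondecreasing in $\tau$, so
$$\mathbb E\operatorname{shc}(V)=\int_0^1\prod_i\cosh(\tau a_i)\,d\tau\ \ge\ \prod_i\operatorname{shc}(a_i).$$
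Second, both $\operatorname{shc}(V)$ and $(2|V|-\varepsilon)_+$ are nondecreasing in $|V|$. Since $V$ is symmetric, this gives
$$\mathbb E\big[\operatorname{shc}(V)(2V-\varepsilon)_+\big]\ \ge\ \mathbb E\operatorname{shc}(V)\cdot\mathbb E(2V-\varepsilon)_+.$$

The second term of (9) is therefore at most $\int\operatorname{shc}(S/2)(S-\varepsilon)_+\,d\Gamma$. Where $S$ is finite, we have $d\Gamma=e^{-S/2}dP$. So this integral equals
$$\int_{\varepsilon<S<\infty}\frac{1-e^{-S}}{S}\,(S-\varepsilon)\,dP\ \le\ \int_{\varepsilon<S<\infty}(1-e^{\varepsilon-S})\,dP,$$
where the inequality holds because $(1-e^{-y})/y$ is decreasing.

By (1), the right side of (9) is at most $\delta$. With (7), we conclude that $\Lambda_\varepsilon(\theta_1,\dots,\theta_n)\le\kappa\delta$.

**Step 4: averaging.** Let $\theta=\frac1n\sum_i\theta_i$. Its steepness is nonincreasing. The extended $\Lambda_\varepsilon$ is jointly convex and symmetric in its arguments. Averaging over the cyclic shifts of $(\theta_1,\dots,\theta_n)$ thus gives $\Lambda_\varepsilon(\theta)\le\kappa\delta$.

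By Theorem 5(1), the range and the utility-loss of $X_\theta$ are at most the averages of those of the $X_{\theta_i}$. Step 2 now gives the claim on the range. With (8), it also gives
$$\mathbb E\,u(|X_\theta|)\le\Big(\frac1n\sum_iZ_i^{-1}\Big)\max_i\mathbb E\,u(|N_i+\Delta|).$$
Finally, all $Z_i\le1$, so $\sum_i(Z_i^{-1}-1)\le\prod_iZ_i^{-1}-1\le\kappa-1$. The last sentence of the theorem follows from Theorem 5(3). ∎

## B The Algorithm

**Proof of Theorem 7.** By Theorem 5(2), we may rescale to $\varepsilon=1$ and $b\le1$. Write $\Lambda=\Lambda_1$ and put
$$\alpha=1/\lceil20/\eta\rceil,\qquad K=3/\alpha,\qquad\zeta=\alpha b/n.$$

Let $W'$ be an integrable variable independent of $\sigma$. The right derivative of $a\mapsto\mathbb E(W'+\sigma a-1)_+$ at $a\ge0$ is
$$\tfrac12\Pr\big[|W'-1|\le a\big]\in[0,\tfrac12]. \tag{10}$$
So the expectation in (3) is nondecreasing in the steepness of each coordinate. Moreover, raising $\beta$ and $s$ by at most $y$ raises $\Lambda$ by at most $ny$.

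Suppose a profile $\theta^*$ has $\Lambda(\theta^*)\le b$, $\|X_{\theta^*}\|_k\le A$ and range at most $r$. Sorting $s^*$ into nonincreasing order preserves $\Lambda$ and can only increase $H^*$. We may therefore assume that $H^*$ is concave.

By the monotonicity just noted, (4) holds for every $n$, so $H^*\le3$. Thus $x_{\theta^*}(t)\ge(1-t)/3$, and hence $A,r\ge1/6$.

**Step 1: capping.** Let $J=\int_0^1(s^*-K)_+$. Replace $s^*$ by $\min(s^*,K)$ and $\beta^*$ by $\beta^*+J$. This does not decrease $H$, and it preserves $H(1)$.

Cap one coordinate of $W$ at a time. The sum $W'$ of the other coordinates always satisfies
$$\mathbb E|W'-1|=1+2\,\mathbb E(W'-1)_+\le3.$$
By Markov's inequality, (10) is at least $(1-\alpha)/2$ for $a\ge K$. The expectation in (3) therefore drops by at least $(1-\alpha)nJ/2$, so this quantity is at most $b$. The first term of (3) grows by $nJ/2$. In total, $\Lambda$ grows by at most $\alpha nJ/2\le2\alpha b$.

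**Step 2: discretizing.** Let $m$ be minimal with $(1+\alpha)^{-(m-1)}\le\alpha\zeta$. Then $m=O(\alpha^{-1}\ln(n/(\alpha b)))$. Put $t_j=(1+\alpha)^{-j}$ for $0\le j<m$ and $t_m=0$. Cell $j$ is the interval $(t_j,t_{j-1}]$, and $\pi_j$ is its length.

A *step profile* is a vector $(\beta,s_1,\dots,s_m)$, with $s=s_j$ on cell $j$. For $\beta>0$, define
$$\bar x_j=\sum_{i\le j}\frac{\pi_i}{H(t_i)}.$$
This is a convex rational function of the vector, and $x_\theta\le\bar x_j$ on cell $j$. Consider the convex constraints
$$\theta\in[\zeta,K+2\zeta]^{m+1},\qquad\sum_j\pi_j\bar x_j^{\,k}\le\big((1+9\alpha)A\big)^k,\qquad\bar x_m\le(1+9\alpha)r, \tag{11}$$
$$\Lambda(\theta)\le(1+4\alpha)b. \tag{12}$$

Let $\theta^\circ$ arise from the capped profile by averaging its steepness over each cell. This preserves every $H(t_j)$, and by Jensen's inequality it does not increase $\Lambda$. We claim that the whole cube $\mathcal Q=\theta^\circ+[\zeta,2\zeta]^{m+1}$ satisfies (11) and (12).

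The box constraint holds because $\beta^\circ\le3\le K$ and $s^\circ\le K$. Constraint (12) holds because $(1+2\alpha)b+2n\zeta=(1+4\alpha)b$.

For $\theta\in\mathcal Q$, $i<m$ and $v$ in cell $i$, concavity gives $H(t_i)\ge H^*(t_i)\ge H^*(v)/(1+\alpha)$. Hence $\bar x_j\le(1+\alpha)x_{\theta^*}(t_j)$ for $j<m$. The last cell adds at most $t_{m-1}/\zeta\le\alpha$. So for every $j$ and every $t$ in cell $j$,
$$\bar x_j\le(1+\alpha)\,x_{\theta^*}\!\Big(\frac t{1+\alpha}\Big)+\alpha.$$
Taking norms in $t$ gives the bounds $(1+\alpha)^2A+\alpha$ and $(1+\alpha)r+\alpha$. Since $A,r\ge1/6$, the claim follows.

**Step 3: separating.** Let a rational vector $\theta$ be given. If it violates (11), the gradient of a violated constraint gives a half-space that contains $\mathcal Q$ and excludes $\theta$.

Otherwise, round each $s_j$ down to a multiple of $\alpha/n$. Let $\widetilde W$ be the resulting sum, so that $|W-\widetilde W|\le\alpha$. Fix the event $E=\{\widetilde W>1+\alpha\}$. For any step profile $\theta'$, put
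$$\Lambda^E(\theta')=\frac{n\beta'}2+\mathbb E\Big[\Big(\sum_i\sigma_is'(T_i)-1\Big)\mathbf 1_E\Big].$$
This function is affine in $\theta'$, and it is at most $\Lambda(\theta')$. Its coefficients can be computed exactly in polynomial time, by $n$ convolutions of rational distributions on a lattice with $O(n^2K/\alpha)$ points.

If $\Lambda^E(\theta)>(1+4\alpha)b$, we again have a half-space that contains $\mathcal Q$ and excludes $\theta$. Otherwise we *accept* $\theta$.

On $E$ we have $W>1$, and outside $E$ we have $W\le1+2\alpha$. Thus $(W-1)\mathbf 1_E\ge(W-1-2\alpha)_+$, and an accepted point satisfies $\Lambda_{1+2\alpha}(\theta)\le(1+4\alpha)b$. By Theorem 5(2), the profile $\theta/(1+4\alpha)$ has $\Lambda\le b$. Its norm and range exceed $A$ and $r$ by at most the factor $(1+4\alpha)(1+9\alpha)\le1+\eta$. This profile is the output.

**Step 4: searching.** Run the central-cut ellipsoid method [18, Theorem 3.2.1] with the oracle of Step 3. In time polynomial in $m$, $\ln(K/\zeta)$ and the cost of the oracle, it either reaches an accepted point or encloses all points that survive the cuts in an ellipsoid of volume below $\zeta^{m+1}$.

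If $\theta^*$ exists, the second outcome is impossible, because $\mathcal Q$ survives every cut and has volume $\zeta^{m+1}$. So in the second case we correctly report that no such profile exists. ∎

## C Other Proofs

**Proof of Theorem 5.** (1) The quantities $H(t)$ and $W$ are linear in $\theta$. The functions $(y-\varepsilon)_+$ and $1/y$ on $y>0$ are convex. Hence $\Lambda_\varepsilon$ and every $x_\theta(t)$, including $x_\theta(0)$, are convex. So is $\int_0^1u(x_\theta(t))\,dt$ for convex nondecreasing $u$.

(2) This follows directly from the definitions.

(3) Let $X$ be a vector of $n$ independent copies of $X_\theta$, and let $\mathbf e=(1,\dots,1)$. For a smooth, compactly supported $\phi:\mathbb R^n\to[0,1]$, put $F(a)=\mathbb E\,\phi(X+a\mathbf e)$.

Differentiate in $a$ and integrate by parts in each coordinate, using (2). Each coordinate contributes a boundary term of at most $\beta/2$. Hence
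$$F'(a)\le\mathbb E\big[\phi(X+a\mathbf e)\,W\big]+\frac{n\beta}2\le\varepsilon F(a)+\Lambda_\varepsilon(\theta).$$
Solving this differential inequality gives
$$F(1)\le e^\varepsilon F(0)+\frac{e^\varepsilon-1}\varepsilon\Lambda_\varepsilon(\theta).$$
Approximating indicator functions by such $\phi$ shows that $\delta_\varepsilon(X+\mathbf e,X)\le\frac{e^\varepsilon-1}\varepsilon\Lambda_\varepsilon(\theta)$.

It remains to handle smaller and adaptive shifts; compare the shift-invariance theorem of [1]. For every $\gamma\in\mathbb R$,
$$1-\delta_\gamma(X_\theta+a,X_\theta)=\int_0^\infty\big|\{f(\cdot-a)>y\}\cap\{e^\gamma f>y\}\big|\,dy.$$
The two sets are intervals centered at $a$ and at $0$, with lengths that do not depend on $a$. Their overlap is nonincreasing in $|a|$. So the pair $(X_\theta+1,X_\theta)$ dominates all shifts with $|a|\le1$, and Fact 2 applies. ∎

**Proof of Proposition 3.** All constants may depend on $\varepsilon$. For large $w$, let $q=e^{-\varepsilon w/4}$. On $[-2w,2w]$, define the densities
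$$f_1(x)\propto e^{-\varepsilon|x|/2},\qquad f_2(x)\propto e^{-\varepsilon|x|/4-\varepsilon(|x|-w)_+/2}.$$
Their normalizing constants are $\Theta(1)$. By (2), both come from profiles with $\beta=O(q^4)$.

Let $n=2$. For $f_1$, we always have $W\le\varepsilon$. For $f_2$, the steepness is $\varepsilon/4$ or $3\varepsilon/4$, so $W>\varepsilon$ requires both samples to exceed $w$. This has probability $O(q^2)$. By Theorem 5(3), both noises are $(\varepsilon,\delta)$-ADP with $\delta=Cq^2$ for a constant $C$. Every small $\delta$ arises in this way.

Let $f=(f_1+f_2)/2$. On $[0,1]$, the ratio $f(x+1)/f(x)$ is a convex combination of $e^{-\varepsilon/2}$ and $e^{-\varepsilon/4}$ with weights bounded away from zero. So there is a constant $\gamma>0$ with
$$\ln\frac{f(x)}{f(x+1)}\ge\frac\varepsilon4+2\gamma\qquad\text{on }[0,1].$$
On $[w,w+2]$, we have $f_1=O(q^2)$ and $f_2=\Theta(q)$. So for large $w$,
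$$\ln\frac{f(x)}{f(x+1)}\ge\frac{3\varepsilon}4-\gamma\qquad\text{on }[w,w+1].$$
The rectangle $[0,1]\times[w,w+1]$ thus has probability $\Theta(q)$ and privacy loss at least $\varepsilon+\gamma$. By (1), the average has $\delta_\varepsilon=\Omega(q)=\Omega(\sqrt\delta)$. ∎

**Proof of Corollary 8.** Theorem 6 gives a profile with $\Lambda_\varepsilon\le\kappa\delta$, range at most $r$ and $U_k\le(1+\frac{\kappa-1}n)(U+d_k)$.

Let $\eta'$ be a sufficiently small constant multiple of $\eta$. Choose a rational $b$ between $\kappa\delta/(1+\eta')$ and $\kappa\delta$. By Theorem 5(2), stretching the noise by $1+\eta'$ gives $\Lambda_\varepsilon\le b$. Apply Theorem 7 with accuracy $\eta'$ to the stretched targets, rounded up to rationals within a factor $1+\eta'$. The privacy claims follow from parts (2) and (3) of Theorem 5. ∎

**Proof of Corollary 9.** Let $v$ be the infimum on the right, and let $\delta=b\varepsilon$.

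Suppose $\Lambda_1(\theta)\le b$, and put $c=(e^\varepsilon-1)/\varepsilon$. By Theorem 5, the noise $cX_\theta/\varepsilon$ is $(\varepsilon,\delta)$-ADP under $n$ compositions. Hence $\varepsilon\,\mathrm{OPT}\le cv$.

Conversely, let $\theta$ be the profile that Theorem 6 assigns to an $(\varepsilon,\delta)$-ADP tuple. Then $\Lambda_1(\theta/(\kappa\varepsilon))\le b$ and $\|X_\theta\|_k\le\kappa(\max_i\|N_i\|_k+1)$. Hence $v\le\kappa^2\varepsilon(\mathrm{OPT}+1)$.

Both $c$ and $\kappa$ tend to $1$ as $\varepsilon\to0$. ∎

**Proof of Theorem 10.** Let $D=\ln(1/\delta)$. For $a\ge1$ and $\varphi\ge0$, define
$$g_a(\varphi)=\frac{1+(a-1)\varphi}{a+n-1}.$$
Then $c_n=\min_{a\ge1}\int_0^1d\varphi/g_a(\varphi)$. Moreover, $\sum_{i=1}^ng_a(\varphi_i)=1$ whenever $\sum_i\varphi_i=1$.

*Upper bound.* Let $a$ be a minimizer. Fix $\gamma>0$ and put
$$M=(1+\gamma)D,\qquad\beta=e^{-M},\qquad s(t)=\varepsilon\,g_a\big(\ln(1/t)/M\big).$$
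Since $H(t)\ge\max(\beta,t\,s(t))$, the range is at most
$$1+\int_{e^{-M}}^1\frac{dt}{t\,s(t)}=1+\frac{c_nM}\varepsilon.$$

Let $\Xi=\sum_i\ln(1/T_i)$, a sum of $n$ standard exponential variables. Then $(W-\varepsilon)_+\le\varepsilon(\Xi/M-1)_+$. Put $\mu=1-n/M$. For small $\delta$ we have $\mu\ge1/M$, and therefore
$$\mathbb E(\Xi/M-1)_+\le\mathbb E\,e^{\mu(\Xi-M)}=(eM/n)^ne^{-M}=e^{-(1-o(1))M}.$$
The last step uses $n=o(M)$. Hence $\Lambda_\varepsilon(\theta)=o(\delta)$, and Theorem 5(3) gives privacy for small $\delta$. As $\gamma$ was arbitrary, the upper bound follows.

*Lower bound.* Consider an $(\varepsilon,\delta)$-ADP tuple with ranges at most $r$. Theorem 6 gives a profile with $\Lambda_\varepsilon\le\kappa\delta$ and $x_\theta(0)\le r$. Put $M=D-n-\ln D$ and $h(\varphi)=e^{M\varphi}H(e^{-M\varphi})$. Then
$$r\ge\int_{e^{-M}}^1\frac{dt}{H(t)}=M\int_0^1\frac{d\varphi}{h(\varphi)}. \tag{13}$$

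Let $\varphi_1,\dots,\varphi_n\ge0$ sum to $1$, and put $t_i=e^{-M\varphi_i}$. Restrict the expectation in (3) to the event that $\sigma_i=1$ and $T_i\le t_i$ for all $i$. Using also $n\beta/2\ge2^{-n}\beta\sum_i\prod_{j\ne i}t_j$, we get
$$\kappa\delta\ge2^{-n}e^{-M}\Big(\sum_ih(\varphi_i)-\varepsilon\Big).$$
By the choice of $M$, this implies
$$\sum_ih(\varphi_i)\le\varepsilon':=\varepsilon+\kappa/D. \tag{14}$$

We use the following theorem of Wang and Wang [17]. *If a distribution on $[0,1]$ has a nonincreasing density and mean at least $1/n$, then there are $n$ random variables, each with this distribution, whose sum is almost surely constant.*

The density proportional to $g_a^{-2}$ on $[0,1]$ is nonincreasing. Its mean is continuous in $a$, equals $1/2$ at $a=1$, and tends to $0$ as $a\to\infty$. Choose $a$ so that the mean is $1/n$, and write $g=g_a$. The theorem gives random $\varphi_1,\dots,\varphi_n$ with this density and with sum $1$.

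Take expectations in (14) and in the identity $\sum_ig(\varphi_i)=1$. Comparing the two gives
$$\int_0^1\frac h{g^2}\le\varepsilon'\int_0^1\frac1g.$$
By the Cauchy–Schwarz inequality,
$$\Big(\int_0^1\frac1g\Big)^2\le\int_0^1\frac1h\cdot\int_0^1\frac h{g^2}\le\varepsilon'\int_0^1\frac1h\cdot\int_0^1\frac1g.$$
Hence $\int_0^1 1/h\ge c_n/\varepsilon'$. By (13), $r\ge c_nM/\varepsilon'=(1-o(1))\,c_nD/\varepsilon$. ∎
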